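\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\subj}[1]{\par\noindent{\bf Mathematics Subject Classification 2020: }#1.}
\newcommand{\keyw}[1]{\par\noindent{\bf Keywords: }#1.}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\def\a{\alpha}
\def\t{\tau}
\def\p{\psi}
\def\R{\mathbb R}
\def\LD{{^CD_{a+}^{\a,\p}}}
\def\LI{{I_{a+}^{\a,\p}}}
\def\RI{{I_{T-}^{\a,\p}}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sharp bounds on the gain from an optimal fractional order in variational problems with a convex potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a variational problem with free terminal time can gain from optimizing the order $\a\in[0,1]$ of its $\p$-Caputo derivative, when the Lagrangian is a quadratic kinetic term minus a potential that is convex in the state. If the kernel $\p$ is convex, no order gives a value below that of the better integer order with the mass multiplied by $\sin\kappa\approx0.8216$, where
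$$\int_0^\kappa\frac{\theta}{\sin\theta}\,d\theta=\frac\pi2\ln\cot\frac\kappa2 .$$
This constant is the best possible. Under the same assumptions, we bound the growth of the value away from an interior globally optimal order, with the sharp constant $(\sqrt2-1)^2\pi^2$. For the kernels $(t+1)^\rho$ on $[0,b]$, the first bound holds with some constant independent of $b$ if and only if $\rho\geq1/2$. The main step is a sharp Hardy--Littlewood--Kato inequality of order $1/2$.
\end{abstract}

\subj{26A33, 49K05, 26D10, 47B44}

\keyw{Fractional calculus, optimal fractional order, free terminal time, best constant}

\section{Introduction}

Throughout, the kernel $\p\in C^1[a,b]$ satisfies $\p'>0$. For $\a>0$ and $T\in[a,b]$, the fractional integrals with respect to $\p$ are (see \cite{Samko})
$$\LI u(t):=\frac{1}{\Gamma(\a)}\int_a^t \p'(\t)(\p(t)-\p(\t))^{\a-1}u(\t)\,d\t$$
and
$$\RI u(t):=\frac{1}{\Gamma(\a)}\int_t^T \p'(\t)(\p(\t)-\p(t))^{\a-1}u(\t)\,d\t.$$
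For $\a=0$, both are the identity. These operators are injective, and each family is a semigroup in $\a$.

\begin{definition}\label{def}
Fix $x_a\in\R$. For $\a\in[0,1]$, the set of admissible trajectories is
$$\Omega_\a:=\{x_a+\LI u:\ u\in C[a,b]\}.$$
The Caputo derivative of $x=x_a+\LI u$ is $\LD x:=u$.
\end{definition}

Every $x\in C^1[a,b]$ with $x(a)=x_a$ is admissible, and then $\LD x=I_{a+}^{1-\a,\p}(x'/\p')$ is the derivative studied in \cite{AlmeidaC,Almeida}. The integer orders $0$ and $1$ give $x-x_a$ and $x'/\p'$. Fubini's theorem yields, for $p\in C[a,b]$ and $x\in\Omega_\a$, the integration by parts formula
\begin{equation}\label{parts}
\int_a^T p(t)(x(t)-x_a)\,dt=\int_a^T q_\a(t)\,\LD x(t)\,dt,\qquad q_\a:=\p'\cdot\RI\left(\frac{p}{\p'}\right).
\end{equation}

Almeida \cite[Section 2.8]{Almeida} minimizes a functional with respect to the trajectory, the terminal time and the order together, and derives a stationarity condition for the order. Such a condition does not say how much is gained by a fractional order, or how much is lost by missing the optimal one. We answer both questions, with best constants, for the Lagrangians
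$$\frac m2\left(\LD x\right)^2-U(t,x),$$
where $U$ is convex in $x$ and $\p$ is convex. The constants do not depend on $U$, on $\p$ or on the interval.

Section \ref{sec:red} reduces the two questions to the study of one function of the order, and Section \ref{sec:half} gives a formula for that function. In Section \ref{sec:ineq} we solve the resulting extremal problem explicitly. The main result, a sharp lower bound in terms of the integer orders, is Theorem \ref{teo:main} in Section \ref{sec:gain}. Section \ref{sec:second} contains the estimate at the optimal order. Sections \ref{sec:kernels}, \ref{sec:high} and \ref{sec:acc} treat nonconvex kernels, orders greater than one and accretive operators, and Section \ref{sec:ex} gives two examples.

\section{Main results}

From now on, $U:[a,b]\times\R\to\R$ and $\partial_2U$ are continuous, and $U(t,\cdot)$ is convex for each $t$. Given a mass $m>0$, let
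$$J_m(x,T,\a):=\int_a^T\left[\frac m2\left(\LD x(t)\right)^2-U(t,x(t))\right]dt.$$
The terminal time and the terminal state are free, so the value of the order $\a$ is
$$V_m(\a):=\inf\{J_m(x,T,\a):\ x\in\Omega_\a,\ T\in[a,b]\}\in[-\infty,0].$$
After dividing the functional by a constant, we may take the mass of the given problem to be $1$.

Let $\kappa\in(0,\pi/2)$ be the solution of
\begin{equation}\label{kappa}
\int_0^\kappa\frac{\theta}{\sin\theta}\,d\theta=\frac\pi2\ln\cot\frac\kappa2 .
\end{equation}
It exists and is unique, since the left side increases from $0$ and the right side decreases from $+\infty$ to $0$. Numerically, $\kappa\approx0.9641$. Our two constants are
$$k:=\sin\kappa\approx0.8216\qquad\mbox{and}\qquad c:=(\sqrt2-1)^2\pi^2\approx1.6934.$$

\subsection{Reduction to a linear potential}\label{sec:red}

We replace the potential by a tangent, as in Toland's duality for differences of convex functionals \cite{Toland}. For $p\in C[a,b]$ and $T\in[a,b]$, with $q_\a$ as in \eqref{parts}, put
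$$N_{p,T}(\a):=\int_a^Tq_\a(t)^2\,dt.$$

\begin{lemma}\label{lem:dual}
Given $x\in C[a,b]$ and $T\in[a,b]$, let
$$p(t):=\partial_2U(t,x(t)),\qquad B:=\int_a^T\left[p(t)(x(t)-x_a)-U(t,x(t))\right]dt.$$
For all $m>0$, $\a\in[0,1]$ and $y\in\Omega_\a$,
\begin{equation}\label{dual1}
J_m(y,T,\a)\leq B-\frac{N_{p,T}(\a)}{2m}+\frac m2\int_a^T\left(\LD y-\frac{q_\a}m\right)^2dt,
\end{equation}
with equality if $y=x$ or if $U$ is affine in the state. In particular,
\begin{equation}\label{dual2}
V_m(\a)\leq B-\frac{N_{p,T}(\a)}{2m}.
\end{equation}
\end{lemma}

\begin{proof}
By convexity, $-U(t,y)\leq -U(t,x)+p\,(x-x_a)-p\,(y-x_a)$, with equality in the two stated cases. Integrate, use \eqref{parts} and complete the square. For \eqref{dual2}, choose $y$ with $\LD y=q_\a/m$ on $[a,T]$.
\end{proof}

The value $V_m(\a)$ is unchanged if only $C^1$ trajectories are allowed, as in \cite{Almeida}. Indeed, their Caputo derivatives form the space $I_{a+}^{1-\a,\p}C[a,b]$. It contains $I_{a+}^{1,\p}C[a,b]$, which is dense in $L^2(a,T)$. So, for any $x\in\Omega_\a$, some $y\in C^1[a,b]$ makes the right side of \eqref{dual1} as close as we wish to $B-N_{p,T}(\a)/(2m)\leq J_m(x,T,\a)$.

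The next lemma goes in the opposite direction, and will supply all our counterexamples.

\begin{lemma}\label{lem:real}
Let $a=x_a=0$ and $m_0>0$. Let $p\in C[0,\infty)$ vanish on $[T_0,\infty)$, and take $b=T_0+2$. For any kernel $\p$, there is a potential $U$, affine in the state, such that
$$V_m(\a)=-\frac{N_{p,b}(\a)}{2m}\qquad\mbox{for all }m\geq m_0,\ \a\in[0,1].$$
The infimum is attained, with $T=T_0+1$.
\end{lemma}

\begin{proof}
Take $U(t,x):=p(t)x-\Lambda\frac d{dt}\left[t(t-T_0-1)^2\right]$, with $\Lambda>0$. By Lemma \ref{lem:dual},
$$\min_{x\in\Omega_\a}J_m(x,T,\a)=\Lambda T(T-T_0-1)^2-\frac{N_{p,T}(\a)}{2m}.$$
The functions $q_\a$ are bounded uniformly in $\a$ and $T$, so $N_{p,T}(\a)\leq CT$. If $\Lambda\geq C/(2m_0)$, the right side is therefore nonnegative for $T\leq T_0$. For $T\geq T_0$ we have $N_{p,T}=N_{p,b}$, and the minimum is at $T=T_0+1$.
\end{proof}

\subsection{Fractional integrals on the half-line}\label{sec:half}

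Let $\mathcal F$ be the space of real measurable functions on $(0,\infty)$ with $|f(s)|\leq Ce^{-\delta s}$ for some $C,\delta>0$. The Weyl integral of $f\in\mathcal F$ is
$$W^\a f(s):=\frac1{\Gamma(\a)}\int_0^\infty\sigma^{\a-1}f(s+\sigma)\,d\sigma,\qquad W^0f:=f.$$
Given $p$ and $T$, put $s=\p(t)-\p(a)$ and $S=\p(T)-\p(a)$. For $s\leq S$ define $f(s):=p(t)/\p'(t)$ and $\omega(s):=\p'(t)$, and for $s>S$ define $f(s):=0$ and $\omega(s):=\omega(S)$. Then
\begin{equation}\label{weight}
N_{p,T}(\a)=\int_0^\infty (W^\a f(s))^2\,\omega(s)\,ds.
\end{equation}
If $\p$ is convex, then $\omega$ is nondecreasing, and $\nu:=\omega(0)\delta_0+d\omega$ is a positive measure. Writing $\|\cdot\|$ for the unweighted $L^2$ norm, we get
\begin{equation}\label{mixture}
N_{p,T}(\a)=\int_{[0,S]}\|W^\a f_\sigma\|^2\,d\nu(\sigma),\qquad f_\sigma(s):=f(s+\sigma).
\end{equation}
For convex kernels it is thus enough to study $\|W^\a f\|$.

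Let $K$ be the operator on $L^2(\R)$ given by
$$Kv(r):=\frac1{2\pi}\int_\R\frac{v(y)}{\cosh((r-y)/2)}\,dy.$$
Its Fourier multiplier is $\sech\pi\t$, so $0\leq K\leq1$. Let $X$ be the real space $L^2(\R,(1+e^{2r})dr)$. For $h\in X$ and $\a\in[0,1]$, define
$$h_\a(r):=e^{\a r}h(r),\qquad Q_h(\a):=\|h_\a\|^2+\sin(\pi\a)\,\langle Kh_\a,h_\a\rangle.$$
Then $Q_h>0$ unless $h=0$. Convergence in $X$ implies uniform convergence of $Q_h$ on $[0,1]$. It also implies locally uniform convergence of its derivatives on $(0,1)$, because $|r|^je^{\a r}\leq C(1+e^r)$ locally uniformly in $\a\in(0,1)$.

\begin{lemma}\label{lem:diag}
There is a linear map $f\mapsto h$ from $\mathcal F$ to $X$ such that
$$\|W^\a f\|^2=Q_h(\a)\qquad\mbox{for all }\a\in[0,1].$$
The image of $C_c^\infty[0,\infty)$ is dense in $X$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ and $\mathcal C$ be the unitary sine and cosine transforms on $L^2(0,\infty)$, and let $g:=\mathcal Sf$. Since $g(\xi)=O(\xi)$ at $0$, the function $v:=\xi^{-\a}g$ is square integrable.

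Extend $f$ to $\R$ as an odd function, which does not affect $W^\a f(s)$ for $s>0$. For $\a>0$, inserting the factor $e^{-\epsilon\sigma}$ in the definition of $W^\a$ gives the Fourier multiplier $(\epsilon-i\xi)^{-\a}$. Letting $\epsilon\to0$, by dominated convergence on both sides, we obtain
$$W^\a f=\cos\frac{\pi\a}2\;\mathcal Sv+\sin\frac{\pi\a}2\;\mathcal Cv\qquad\mbox{on }(0,\infty).$$
This is also true for $\a=0$. Next,
$$\langle\mathcal Sv,\mathcal Cv\rangle=\frac1\pi\int_0^\infty\!\!\int_0^\infty\frac{v(\xi)v(\eta)}{\xi+\eta}\,d\xi\,d\eta.$$
For $v\in C_c(0,\infty)$, this follows by symmetrizing in $\xi,\eta$ and using $\int_0^\infty e^{-\epsilon s}\sin((\xi+\eta)s)\,ds\to1/(\xi+\eta)$. It extends to all real $v\in L^2$ by Hilbert's inequality. The substitution $\xi=e^{-r}$ now gives the formula, with $h(r):=e^{-r/2}g(e^{-r})$.

If $f=-F'$ with $F\in C_c^\infty[0,\infty)$, then $g=\xi\,\mathcal CF$. These $F$ are dense in $H^1(0,\infty)$, which $\mathcal C$ maps isometrically onto $L^2((1+\xi^2)d\xi)$. So the functions $g$ are dense in $L^2((1+\xi^{-2})d\xi)$, and the functions $h$ are dense in $X$.
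\end{proof}

\subsection{A sharp interpolation inequality}\label{sec:ineq}

The inequality $\|F'\|^2\leq2\|F\|\,\|F''\|$ on the half-line is due to Hardy and Littlewood \cite[Theorem 259]{HLP}. Other integer orders are treated in \cite{KZ}. Sharp inequalities with a fractional derivative on the half-line are known for other choices of norms; see \cite{Babenko} and its references. We prove here an $L^2$ inequality whose constant is sharp at the order $1/2$. As far as we know, this constant has not been determined before.

We first construct the extremal function. The construction uses the classical Wiener--Hopf device of solving a first order difference equation by a Cauchy integral. Equation \eqref{kappa} is the condition for two poles to cancel.

\begin{lemma}\label{lem:eigen}
There is an even, continuous and positive function $\varphi$ on $\R$, with $\varphi(r)=O(e^{-|r|})$, such that
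\begin{equation}\label{eigen}
\varphi(r)+K\varphi(r)=\frac{\cosh r}{k}\,\varphi(r).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a Cauchy integral.} Let $\vartheta(y):=\arctan(k^{-1}\sinh y)$. For $|\im z|<\pi$, define
$$\Phi(z):=\frac1{2\pi}\int_\R\vartheta(y)\left[\tanh\frac{z-y}2+\tanh\frac y2\right]dy.$$
The bracket equals $\sinh(z/2)/[\cosh((z-y)/2)\cosh(y/2)]$. So $\Phi$ is holomorphic, even and real on $\R$, and $\Phi(0)=0$.

The derivative $\vartheta'(y)=k\cosh y/(k^2+\sinh^2y)$ is holomorphic for $|\im y|<\kappa$ and decays exponentially. Hence $\vartheta$ extends to a bounded holomorphic function on $|\im y|\leq\kappa/2$, with limits $\pm\pi/2$ as $\re y\to\pm\infty$. Moving the contour to $\R\pm i\kappa/2$ extends $\Phi$ to $|\im z|<\pi+\kappa/2$. On these contours, dominated convergence gives
\begin{equation}\label{growth}
\Phi'(z)=\frac1{4\pi}\int\vartheta(y)\sech^2\frac{z-y}2\,dy\longrightarrow\pm\frac12\qquad\mbox{as }\re z\to\pm\infty,
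\end{equation}
uniformly for $|\im z|\leq\pi$. For $0<v<\pi$,
\begin{equation}\label{poisson}
\im\Phi(r+iv)=\frac1{2\pi}\int_\R\frac{\vartheta(y)\sin v}{\cosh(r-y)+\cos v}\,dy.
\end{equation}
This is the Poisson integral of the strip, so $\im\Phi(r+i\pi)=\vartheta(r)$.

\emph{Step 2: the value at $i\pi$.} For $z=iv$, the bracket is bounded by $2/|\sinh y|$, and it tends to $-2/\sinh y$ as $v\to\pi$. Thus $\Phi(i\pi)=-\frac2\pi Z(\kappa)$, where
$$Z(\lambda):=\int_0^\infty\arctan\left(\frac{\sinh y}{\sin\lambda}\right)\frac{dy}{\sinh y},\qquad 0<\lambda\leq\frac\pi2.$$
The substitution $\sinh y=\tan\theta$ gives $Z(\pi/2)=\int_0^{\pi/2}\theta\,d\theta/\sin\theta$. Taking $\tanh y$ as the variable, we also find
$$Z'(\lambda)=-\cos\lambda\int_0^\infty\frac{dy}{\sin^2\lambda+\sinh^2y}=\frac{\lambda-\pi/2}{\sin\lambda}.$$
Therefore
$$Z(\lambda)=\int_0^\lambda\frac{\theta}{\sin\theta}\,d\theta+\frac\pi2\ln\cot\frac\lambda2.$$
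By \eqref{kappa}, $Z(\kappa)=\pi\ln\cot(\kappa/2)$, and so $e^{\Phi(i\pi)}=(1-\cos\kappa)/(1+\cos\kappa)$.

\emph{Step 3: a difference equation.} Define the even function
$$P(z):=\frac{e^{\Phi(z)}}{\cosh z+\cos\kappa}.$$
In the strip $|\im z|\leq\pi$, its only singularities are simple poles at $\pm i(\pi-\kappa)$. By \eqref{growth}, it decays exponentially at both ends of this strip. Step 2 shows that
\begin{equation}\label{cancel}
P(\pm i\pi)+P(0)=0.
\end{equation}
Step 1 gives $P(r+i\pi)=e^{2i\vartheta(r)}P(r-i\pi)$, that is,
$$(k-i\sinh r)P(r+i\pi)=(k+i\sinh r)P(r-i\pi).$$
This identity continues $P$ meromorphically to $\mathbb C$. Write $P_j:=P(z+ij\pi/2)$ and $d:=\cosh z$. Taking $r=z\pm i\pi/2$, we get
\begin{equation}\label{shift}
(k+d)P_3=(k-d)P_{-1},\qquad (k+d)P_{-3}=(k-d)P_1.
\end{equation}

\emph{Step 4: the solution.} Put
$$\varphi(z):=\frac{k}{2d}(P_1+P_{-1}),\qquad G(z):=\frac{d-k}{2d}(P_1+P_{-1}).$$
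Both functions are even, $\varphi+G=d\varphi/k$, and $\varphi(r)=O(e^{-|r|})$ on $\R$. By \eqref{shift},
\begin{equation}\label{Gshift}
G(z\pm i\pi)=\frac{(k+d)P_{\pm1}+(k-d)P_{\mp1}}{2d},
\end{equation}
and hence
\begin{equation}\label{Gsum}
G(z+i\pi)+G(z-i\pi)=2\varphi(z).
\end{equation}

We claim that $G$ has no poles in $|\im z|\leq\pi$. In $|\im z|\leq\pi/2$, the simple poles of $P_{\pm1}$ at $\pm i(\pi/2-\kappa)$ are cancelled by the factor $d-k$, since $k=\sin\kappa$. The simple zeros of $d$ at $\pm i\pi/2$ are cancelled because of \eqref{cancel}. For the upper remaining part of the strip, use \eqref{Gshift} with the upper signs and $-\pi/2<\im z\leq0$. There $d\neq0$, the function $P_1$ is regular, and the only pole of $P_{-1}$ is cancelled by $k-d$. The lower part follows by evenness.

The same formulas show that $G$ decays exponentially in the strip. We may therefore shift contours in the Fourier transform of \eqref{Gsum}, and obtain $\cosh(\pi\t)\widehat G(\t)=\widehat\varphi(\t)$. So $G=K\varphi$ on $\R$, which is \eqref{eigen}.

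\emph{Step 5: positivity.} For real $r$,
$$\varphi(r)=\frac k{\cosh r}\re\frac{e^{\Phi(r+i\pi/2)}}{\cos\kappa+i\sinh r}.$$
Let $r\geq0$. Since $\vartheta$ is odd and $0\leq\vartheta<\pi/2$ on $[0,\infty)$, formula \eqref{poisson} gives
$$\im\Phi(r+i\pi/2)=\frac1{2\pi}\int_0^\infty\vartheta(y)\left[\sech(r-y)-\sech(r+y)\right]dy\in\left[0,\frac\pi4\right].$$
The argument of $\cos\kappa+i\sinh r$ lies in $[0,\pi/2)$. The argument of the quotient thus lies in $(-\pi/2,\pi/4]$, and $\varphi(r)>0$.
\end{proof}

\begin{theorem}\label{teo:ineq}
For all $f\in\mathcal F$ and $\a\in[0,1]$,
\begin{equation}\label{ineq}
\|W^\a f\|^2\leq\frac1k\,\|f\|^{2(1-\a)}\|W^1f\|^{2\a}.
\end{equation}
For each $\mu>k$, there exists $f\in C_c^\infty[0,\infty)$ with
\begin{equation}\label{ineqsharp}
\mu\|W^{1/2}f\|^2>\max\{\|f\|^2,\|W^1f\|^2\}.
\end{equation}
\end{theorem}

\begin{proof}
We start with Schur's test. For real $w\in L^2(\R)$, integrate the inequality
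$$2w(r)w(y)\leq w(r)^2\frac{\varphi(y)}{\varphi(r)}+w(y)^2\frac{\varphi(r)}{\varphi(y)}$$
against the kernel of $K$. By \eqref{eigen}, this gives
\begin{equation}\label{schur}
\|w\|^2+\langle Kw,w\rangle\leq\frac1k\int_\R w(r)^2\cosh r\,dr,
\end{equation}
with equality for $w=\varphi$. Since $\varphi$ is even, the function $h:=e^{-r/2}\varphi\in X$ satisfies $Q_h(0)=Q_h(1)=kQ_h(1/2)$. Now \eqref{ineqsharp} follows from the density in Lemma \ref{lem:diag}.

To prove \eqref{ineq}, let $0\neq h\in X$ and $0<\a<1$. Translating $h$ by $r_0$ multiplies $Q_h(\a)$ by $e^{2\a r_0}$, so we may assume that $Q_h(0)=Q_h(1)$. It is then enough to show that
\begin{equation}\label{goal}
kQ_h(\a)\leq(1-\a)Q_h(0)+\a Q_h(1)=\int_\R Y h_\a^2\,dr,
\end{equation}
where $Y(r):=(1-\a)e^{-2\a r}+\a e^{2(1-\a)r}$.

Put $\gamma:=4\a(1-\a)\leq1$. The product formula for $\cos\pi(\a-\frac12)$ shows that $\sin\pi\a\leq\gamma$. By the weighted arithmetic--geometric mean inequality and the convexity of $\ln\cosh$,
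$$\frac{Y(r+\ell)+Y(r-\ell)}2\geq\cosh(2\a\ell)^{1-\a}\cosh(2(1-\a)\ell)^\a\geq\cosh(\gamma\ell).$$
Apply this at the endpoints of the interval $\{Y<\lambda\}$. It shows that this interval is no longer than the centred interval $\{r:\cosh(\gamma r)<\lambda\}$. If $v$ is the symmetric decreasing rearrangement of $|h_\a|$, it follows that
$$\int_\R Yh_\a^2\,dr=\int_0^\infty\left(\|h_\a\|^2-\int_{\{Y<\lambda\}}h_\a^2\,dr\right)d\lambda\geq\int_\R v(r)^2\cosh(\gamma r)\,dr.$$
Let $w(r):=\gamma^{-1/2}v(r/\gamma)$. Then $\|w\|=\|h_\a\|$, and the last integral equals $\int w^2\cosh r\,dr$.

The kernel of $K$ is symmetric decreasing. So Riesz's rearrangement inequality \cite[Theorem 3.7]{LL} gives $\langle Kh_\a,h_\a\rangle\leq\langle Kv,v\rangle$. Moreover, since $\gamma\leq1$,
$$\langle Kv,v\rangle=\frac1{2\pi\gamma}\iint\frac{w(r)w(y)}{\cosh((r-y)/(2\gamma))}\,dr\,dy\leq\frac1\gamma\langle Kw,w\rangle.$$
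Hence $Q_h(\a)\leq\|w\|^2+\langle Kw,w\rangle$, and \eqref{schur} yields \eqref{goal}.
\end{proof}

\subsection{Gain over the integer orders}\label{sec:gain}

The order was made an unknown of Hamilton's principle by Atanackovi\'c, Konjik, Oparnica and Pilipovi\'c \cite{AKOP}, and the problem with a general kernel and a free terminal time is the one in \cite{Almeida}. Both papers give first-order conditions and examples. For related identification problems in fractional diffusion, existence and optimality conditions are proved in \cite{Antil,SV}. The next result compares the optimal values themselves. Its right side involves only the orders $0$ and $1$.

\begin{theorem}\label{teo:main}
Suppose that $\p$ is convex and that $U$ is convex in the state. Then, for all $\a\in[0,1]$,
\begin{equation}\label{main}
V_1(\a)\geq\min\{V_k(0),V_k(1)\}.
\end{equation}
The constant $k=\sin\kappa$ is the best possible. More precisely, for each $\mu>k$ there is a problem with $\p(t)=t$ and $U$ affine in the state such that
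$$V_1(1/2)<\min\{V_\mu(0),V_\mu(1)\}.$$
\end{theorem}

\begin{proof}
Let $x\in\Omega_\a$ and $T\in[a,b]$. Take $p$ and $B$ from Lemma \ref{lem:dual}, and write $N:=N_{p,T}$. By \eqref{mixture}, \eqref{ineq} and H\"older's inequality,
$$kN(\a)\leq N(0)^{1-\a}N(1)^\a\leq\max\{N(0),N(1)\}.$$
The equality case of \eqref{dual1}, followed by \eqref{dual2} with $m=k$, gives
$$J_1(x,T,\a)\geq B-\frac{N(\a)}2\geq\min_{j=0,1}\left(B-\frac{N(j)}{2k}\right)\geq\min_{j=0,1}V_k(j).$$
This proves \eqref{main}. For the second part, apply Lemma \ref{lem:real} with $\p(t)=t$, $m_0=k$ and $p$ equal to the function $f$ in \eqref{ineqsharp}.
\end{proof}

Thus reducing the mass by $18\%$ and keeping an integer order is at least as good as any choice of fractional order. A reduction by $17\%$ is not always enough.

\subsection{Second-order estimate at the optimal order}\label{sec:second}

We now ask how fast the value can increase as the order moves away from the optimum.

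\begin{lemma}\label{lem:log}
For every nonzero $h\in X$, the function $\ln Q_h(\a)+c\a^2/2$ is convex on $[0,1]$. There is $h\in X$ such that $Q_h$ has a strict global maximum at $1/2$ and $Q_h''(1/2)=-cQ_h(1/2)$.
\end{lemma}

\begin{proof}
For $\zeta=\a+i\t$, define
$$H(\zeta):=\frac1{\sqrt{2\pi}}\int_\R h(r)e^{\zeta r}\,dr,\qquad F(\zeta):=\sqrt2\sin\left(\frac{\pi\zeta}2+\frac\pi4\right)H(\zeta),\qquad w(\t):=\sech\pi\t.$$
The squared modulus of the factor in front of $H$ is $\cosh\pi\t+\sin\pi\a$. By Plancherel's theorem,
\begin{equation}\label{QF}
Q(\a):=Q_h(\a)=\int_\R|F(\a+i\t)|^2w(\t)\,d\t.
\end{equation}

For the first claim we may assume, by density, that $h\in C_c^\infty(\R)$. Then $H$ is entire and decreases rapidly on vertical lines, which justifies the integrations by parts below. Since $\Delta|F|^2=4|F'|^2$,
$$Q''=\int_\R\left(4|F'|^2w-|F|^2w''\right)d\t.$$
We use the identities
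$$\partial_\t|F|^2=2\re(iF'\overline F),\qquad \pi\tanh(\pi\t)\,w=-w',\qquad 2\pi^2\tanh^2(\pi\t)\,w=w''+\pi^2w.$$
For real $\beta$, they give
\begin{align*}
0&\leq\int_\R\left|2F'-\frac{Q'}QF+i\beta\pi\tanh(\pi\t)F\right|^2w\,d\t\\
&=\int_\R\left(4|F'|^2w+\Big(\frac{\beta^2}2-2\beta\Big)|F|^2w''\right)d\t-\frac{(Q')^2}Q+\frac{\beta^2\pi^2}2Q.
\end{align*}
This is a ground state factorization of P\"oschl--Teller type. Take $\beta:=2-\sqrt2$, so that $\beta^2/2-2\beta=-1$ and $\beta^2\pi^2/2=c$. The inequality becomes $(\ln Q)''\geq-c$.

For the second claim, take $F(\zeta):=(\sin\pi\zeta)^{\beta/2}$ on $0\leq\re\zeta\leq1$, with the principal branch. The corresponding $H$ is holomorphic inside the strip, continuous on its closure and real on $[0,1]$. It decays exponentially because $\beta<1$. By Fourier inversion and a contour shift, it comes from some $h\in X$. Formula \eqref{QF} reads
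$$Q(\a)=\int_\R(\sin^2\pi\a+\sinh^2\pi\t)^{\beta/2}\,w\,d\t,$$
which has a strict global maximum at $1/2$. Finally, $\int w^{s+2}=\frac s{s+1}\int w^s$ for $s>0$, and so
$$\frac{Q''(1/2)}{Q(1/2)}=-\beta\pi^2\,\frac{\int w^{3-\beta}\,d\t}{\int w^{1-\beta}\,d\t}=-\pi^2\,\frac{\beta(1-\beta)}{2-\beta}=-c.$$
\end{proof}

\begin{theorem}\label{teo:flat}
Suppose that $\p$ is convex and that $U$ is convex in the state. Let $(x^*,T^*,\a^*)$ be a global minimizer of $J_1$ over $\a\in[0,1]$, $x\in\Omega_\a$ and $T\in[a,b]$, with $0<\a^*<1$. Let
$$E^*:=\frac12\int_a^{T^*}\left({^CD_{a+}^{\a^*,\p}}x^*(t)\right)^2dt.$$
Then, for all $\a\in[0,1]$,
\begin{equation}\label{flat}
0\leq V_1(\a)-V_1(\a^*)\leq E^*\left(1-e^{-c(\a-\a^*)^2/2}\right).
\end{equation}
The constant $c=(\sqrt2-1)^2\pi^2$ cannot be lowered, even for $\p(t)=t$ and $U$ affine in the state.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:dual} to $x^*$ and $T^*$, and write $N:=N_{p,T^*}$. We have
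$$V_1(\a^*)=J_1(x^*,T^*,\a^*)\geq B-\frac{N(\a^*)}2\geq V_1(\a^*).$$
So equality holds, the last integral in \eqref{dual1} vanishes for $y=x^*$, and $E^*=N(\a^*)/2$. By \eqref{dual2},
\begin{equation}\label{compare}
0\leq V_1(\a)-V_1(\a^*)\leq\frac{N(\a^*)-N(\a)}2.
\end{equation}
If $N(\a^*)=0$, we are done. Otherwise, $N$ is positive by \eqref{mixture} and Lemma \ref{lem:diag}. Integrals of log-convex functions are log-convex, so Lemma \ref{lem:log} shows that
$$\a\mapsto\ln\frac{N(\a)}{N(\a^*)}+\frac c2(\a-\a^*)^2$$
is convex. This function vanishes at the interior point $\a^*$ and, by \eqref{compare}, is at most $c(\a-\a^*)^2/2$. Its supporting line at $\a^*$ is therefore horizontal, and the function is nonnegative. Together with \eqref{compare}, this is \eqref{flat}.

For the sharpness, let $h$ be as in the second part of Lemma \ref{lem:log}. Choose $f_n\in C_c^\infty[0,\infty)$ whose images under the map of Lemma \ref{lem:diag} converge to $h$. Put $N_n(\a):=\|W^\a f_n\|^2$, and let $\a_n$ maximize $N_n$ on $[0,1]$. Then $\a_n\to1/2$ and $N_n''(\a_n)/N_n(\a_n)\to-c$.

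Lemma \ref{lem:real} gives a problem with $V_1=-N_n/2$. It has a global minimizer of order $\a_n$, for which $E^*=N_n(\a_n)/2$. If \eqref{flat} held with $c'$ in place of $c$, we would have
$$N_n(\a)\geq N_n(\a_n)e^{-c'(\a-\a_n)^2/2},$$
and hence $N_n''(\a_n)\geq-c'N_n(\a_n)$, for all large $n$. So $c'\geq c$.
\end{proof}

\subsection{Nonconvex kernels}\label{sec:kernels}

Optimal orders are computed in \cite[Example 3]{Almeida} for the kernels $t$ and $\sqrt{t+1}$, and the second one is not convex. Among the kernels $(t+1)^\rho$, it is the last for which a bound like \eqref{main} holds uniformly in the length of the interval.

\begin{theorem}\label{teo:kernels}
\begin{enumerate}
\item Suppose that $(1+\p-\p(a))^2$ is convex and that $U$ is convex in the state. Then \eqref{main} holds with $1/27$ in place of $k$. This applies to $\p(t)=(t+1)^\rho$ on $[0,b]$, for all $\rho\geq1/2$ and $b>0$.
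\item Let $a=0$, and let $\p(t)=(t+1)^\rho$ with $0<\rho<1/2$, or $\p(t)=\ln(t+1)$. There is $\a\in(0,1)$ with the following property. For every $\mu>0$, there are $b$ and a potential $U$, affine in the state, such that $V_1(\a)<\min\{V_\mu(0),V_\mu(1)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use \eqref{weight}, and write $\|\cdot\|_\omega$ for the norm of $L^2(\omega\,ds)$. Let $0<\a<1$, $\epsilon:=1-\a$ and $F:=W^1f$.

1. The hypothesis says that $(1+s)\omega(s)$ is nondecreasing. Hence
$$\omega(s)\leq2\omega(s+\sigma)\ \mbox{ if }0\leq\sigma\leq1+s,\qquad \omega(s)\leq\frac{2\sigma}{1+s}\,\omega(s+\sigma)\ \mbox{ if }\sigma\geq1+s.$$
An integration by parts gives
$$\Gamma(\a)W^\a f(s)=\int_0^1\sigma^{\a-1}f(s+\sigma)\,d\sigma+F(s+1)-\epsilon\int_1^\infty\sigma^{-1-\epsilon}F(s+\sigma)\,d\sigma.$$
Split the last integral at $\sigma=1+s$, so that there are four terms. By Minkowski's inequality, the first three have weighted norms at most $\sqrt2\|f\|_\omega/\a$, $\sqrt2\|F\|_\omega$ and $\sqrt2\|F\|_\omega$. By the Cauchy--Schwarz inequality, the modulus of the fourth, multiplied by $\sqrt{\omega(s)}$, is at most $\sqrt\epsilon\,(1+s)^{-1/2-\epsilon}\|F\|_\omega$. Its weighted norm is thus at most $\|F\|_\omega/\sqrt2$. Since $\Gamma(\a)\geq1$ and $\Gamma(\a+1)\geq7/8$,
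$$N_{p,T}(\a)\leq2\left(\frac87+\frac52\right)^2\max_{j=0,1}N_{p,T}(j)\leq27\max_{j=0,1}N_{p,T}(j).$$
We conclude as in Theorem \ref{teo:main}.

2. Now $\p$ is unbounded on $[0,\infty)$, and $\p'(t)=O(s^{-1-\delta})$ for some $\delta>0$, where $s=\p(t)-\p(0)$. Fix $\a$ with $2\epsilon<\delta$, and a nonzero function $\chi\geq0$ in $C_c^\infty(1,2)$. For $R\geq2$, take
$$F(s):=\chi(s/R),\qquad f:=-F',\qquad p(t):=\p'(t)f(\p(t)-\p(0)),$$
and choose $b$ as in Lemma \ref{lem:real}. Then $N_{p,b}(0)+N_{p,b}(1)=O(R^{-\delta})$. On the other hand, for $s\in[0,1]$,
$$|W^\a f(s)|=\frac\epsilon{\Gamma(\a)}\int_R^{2R}(\sigma-s)^{-1-\epsilon}\chi(\sigma/R)\,d\sigma\geq C_0R^{-\epsilon},$$
where $C_0>0$ does not depend on $R$. So $N_{p,b}(\a)/\max_jN_{p,b}(j)\to\infty$ as $R\to\infty$. Lemma \ref{lem:real}, with $m_0=\min\{1,\mu\}$, finishes the proof.
\end{proof}

We do not claim that the constant $1/27$ is sharp.

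\subsection{High order derivatives}\label{sec:high}

Definition \ref{def} also makes sense for $\a>1$, where it describes trajectories that start from $x_a$ at rest. We define $V_m(\a)$ as before.

\begin{theorem}
Suppose that $\p$ is convex and that $U$ is convex in the state. For every $n\in\mathbb N$ and $\a\in[n,n+1]$,
$$V_1(\a)\geq\min\{V_k(n),V_k(n+1)\}.$$
For each $n$, the constant $k$ is the best possible.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:dual} and \ref{lem:real} and formula \eqref{mixture} hold for $\a\in[n,n+1]$, with the same proofs. Since $W^\a f=W^{\a-n}(W^nf)$, we can repeat the proof of Theorem \ref{teo:main} with $W^nf$ in place of $f$. For the sharpness, take $\a=n+1/2$ and $p=(-1)^nf^{(n)}$, with $f$ as in \eqref{ineqsharp}. Then $W^np=f$.
\end{proof}

\subsection{Accretive operators}\label{sec:acc}

An operator $A$ on a Hilbert space is m-accretive if $-A$ generates a contraction semigroup. Kato \cite{Kato} extended the Hardy--Littlewood inequality to these operators, and Chernoff \cite{Chernoff} showed that the half-line constants are valid for all integer powers. Inequalities for fractional powers are surveyed in \cite{GNS}. The idea of comparing $A$ with the derivative on the half-line, taken from the integer case, now gives the best constant for the square root.

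\begin{theorem}
If $A$ is m-accretive on a Hilbert space, then, for $x\in D(A)$ and $0<\a<1$,
$$\|A^\a x\|^2\leq\frac1k\,\|x\|^{2(1-\a)}\|Ax\|^{2\a}.$$
For $\a=1/2$, the constant $1/k\approx1.2172$ is the best possible.
\end{theorem}

\begin{proof}
Suppose first that $A$ is bounded and $A+A^*\geq\epsilon>0$. Let $f(s):=(A+A^*)^{1/2}e^{-sA}y$. Then $\|f(s)\|^2=-\frac d{ds}\|e^{-sA}y\|^2$, so $\int_0^\infty\|f(s)\|^2ds=\|y\|^2$. Applying $W^\beta$ to $f$ amounts to replacing $y$ by $A^{-\beta}y$. By H\"older's inequality in coordinates, \eqref{ineq} holds for functions with values in a Hilbert space. The choice $y=Ax$ and $\beta=1-\a$ proves the claim.

In general, apply this to $A_\epsilon:=\epsilon+A(1+\epsilon A)^{-1}$. As $\epsilon\to0$, we have $A_\epsilon x\to Ax$, and the resolvents converge strongly. So $A_\epsilon^\a x\to A^\a x$, by dominated convergence in Balakrishnan's formula
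$$A^\a x=\frac{\sin\pi\a}\pi\int_0^\infty\lambda^{\a-1}(\lambda+A)^{-1}Ax\,d\lambda.$$
Finally, $W^1$ is bounded and accretive on $L^2(0,S)$, with fractional powers $W^\a$. The sharpness follows from \eqref{ineqsharp}.
\end{proof}

For comparison, the usual estimate of Balakrishnan's integral gives $16/\pi^2\approx1.62$ at $\a=1/2$.

\subsection{Examples}\label{sec:ex}

\begin{example}
Let $\p$ be convex, $x_a=0$ and $U(t,x)=p(t)x$. By Lemma \ref{lem:dual}, $V_m=V_1/m$. Theorem \ref{teo:main} then says that
$$|V_1(\a)|\leq\frac1k\max\{|V_1(0)|,|V_1(1)|\}.$$
Whatever the force $p$, a fractional order improves on the better integer order by less than $21.8\%$.

For $p=1$ and $\p(t)=t$ on $[0,b]$, the optimal terminal time is $b$, and
$$V_1(\a)=-\frac{b^{2\a+1}}{2(2\a+1)\Gamma(\a+1)^2}.$$
A constant force on $[0,1]$ is considered in \cite[Example 5.3]{AKOP}, where the extrema occur at integer orders. For $b=\sqrt3$, however,
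$$V_1(0)=V_1(1)=-\frac{\sqrt3}2,\qquad V_1(1/2)=-\frac3\pi.$$
Here the optimal order is fractional, and the order $1/2$ already gains more than $10\%$.
\end{example}

\begin{example}
In the situation of Theorem \ref{teo:flat}, suppose that we do not solve the stationarity condition for the order, and only try the orders $0,1/n,\ldots,1$. One of them is within $1/(2n)$ of $\a^*$, so
$$\min_{0\leq j\leq n}V_1(j/n)-V_1(\a^*)\leq\frac{c}{8n^2}\,E^*.$$
For $n=5$ the loss is at most $0.0085\,E^*$, for every convex potential, every convex kernel and every interval.
\end{example}

\end{document}
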